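# Querying in Constant Worst-Case Time with Learned Indexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned index exploits the distribution of the keys to locate a query in a sorted array. For $n$ keys with a square-integrable density on a bounded interval, Croquevielle, Yang, Liang, Hadian and Heinis showed that $O(n)$ words suffice to answer a *random* query in expected time $O(1+\rho)$. Here $\rho$ is the Rényi divergence of order 2 from the uniform distribution. Individual queries can still take $\Theta(\log n)$ time.

We reduce the space to $O(n)$ *bits* and the time to $O(\log(2+\rho))$. For pairwise independent keys, this bound holds for the expected time of the *slowest* query. That time remains constant for every density in $L^p$ with $p>1$, and any finite moment of positive order can replace bounded support. The integrability condition is exact: if a density lies in no $L^p$ with $p>1$, every index of size $n^{1+o(1)}$ has unbounded worst-case time on some rearrangement of it. For words of logarithmic length and at least linear space, we also determine the optimal worst-case time over the rearrangements of any given density.

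## 1 Introduction

Point and range queries on a sorted attribute reduce to finding the position of a value in an array. A learned index [2] predicts this position from a model of the data and repairs the prediction by a local search. Zeighami and Shahabi [3] obtained constant expected time in this way, using superlinear space and assuming a bounded density. Croquevielle et al. [1] reached linear space and required only a square-integrable density. Their ESPC index cuts the key range into $n$ equal intervals and stores one prediction for each.

The guarantee of [1] is an average over queries, and the average can hide slow ones. For independent keys with the square-integrable density $\frac23x^{-1/3}$ on $[0,1]$, the first ESPC interval holds about $n^{1/3}$ keys. A workload concentrated there costs $\Theta(\log n)$ per query. General integer data structures do not restore constant time, since predecessor search among $2\log n$-bit keys needs $\Omega(\log\log n)$ time in linear space [4].

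We show that the density assumption of [1], with pairwise independence, makes all queries fast at once. Our index gives more memory to the intervals whose keys are hard to separate. The total cost is controlled by a negative moment of the gaps between consecutive keys, and that moment is controlled by an $L^p$ norm of the density. The index also saves a factor of $\log n$ in space and improves the dependence on $\rho$ exponentially. For random queries, these last two gains hold under exactly the hypotheses of [1], with no independence among the keys.

We then ask how far such results can go. Norms and entropies depend only on the distribution of the values of a density, so they are unchanged when the density is rearranged. We prove that no criterion of this kind gives constant worst-case time for a larger class of densities.

## 2 Preliminaries

### 2.1 Data

The keys are random variables $X_1,\dots,X_n$, and $A$ is the array of their order statistics $X_{(1)}\le\dots\le X_{(n)}$. Logarithms are binary, $\log^+x=\max\{0,\log x\}$, and $|U|$ is the Lebesgue measure of $U\subseteq\mathbb R$. We assume that $n$ exceeds a suitable absolute constant.

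Except in Section 4.3.2, the keys lie in an interval $[a,b]$, which we rescale to $[0,1]$ for the analysis. The Rényi divergences of a density $f$ from the uniform one are
$$D_p(f)=\frac1{p-1}\log\int_0^1 f^p\quad(p>1),\qquad D_1(f)=\int_0^1 f\log f .$$
They are nonnegative and nondecreasing in $p$. The parameter $\rho=\log((b-a)\|f\|_2^2)$ of [1] is $D_2$ of the rescaled density.

Throughout, $1<p\le2$ and $p'=p/(p-1)\ge2$. If $D_p(f)\le D$, Hölder's inequality gives
$$\int_U f\le(2^D|U|)^{1/p'}.\tag{1}$$

We call the keys **$(p,D)$-regular** if at least one of the following holds.

* **(P)** They are pairwise independent and have densities whose average $f$ satisfies $D_p(f)\le D$.
* **(C)** Given $X_1,\dots,X_{i-1}$, each $X_i$ almost surely has a conditional density $f_i$ with $D_p(f_i)\le D$.

Independent keys with a common density $f$ satisfy both conditions when $D_p(f)\le D$. Condition (C) also allows an adversary to change the distribution after seeing each key.

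### 2.2 Learning Problem

Given $q$, the index must return $\mathbf{rank}(q)$, the number of entries of $A$ that are at most $q$. Let $T(A,q)\ge1$ be the time it takes, and put
$$W=W(A)=\max_q T(A,q).$$
The results of [1] bound $\mathbb E[T(A,q)]$ for a query drawn independently of the keys. A bound on $\mathbb E[W]$ also covers queries chosen with full knowledge of the keys and the index.

### 2.3 Model of Computation

The RAM of [1] has registers of unbounded length. Very long words permit constant-time search in any set of integers [8], so we use the more restrictive word RAM with $w\ge\log n$ bits per word. Space is measured in bits. As in [1], we count neither the array nor the construction time. We consider two representations of the keys.

* **Fixed-point keys.** Keys and queries lie in $[0,1)$ and are truncated to $w$ binary digits. Ranks refer to the truncated values.
* **Real keys.** Keys and queries are exact, as in [1]. Arithmetic and comparisons on them take unit time, as does rounding to an integer that fits in a word. Here we assume $w\ge D+6p'\log n$, which for a fixed distribution asks for only $O(\log n)$ bits. The index does not know $a$ or $b$.

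Our lower bounds concern fixed-point keys and deterministic query algorithms. They count only accesses to the index and the array, and allow arbitrary preprocessing.

## 3 Main Results and EST Index

### 3.1 Complexity Bounds

The *Equal-Split Trie* (EST) index is built from $A$ and a space parameter $B$ with $2\le B\le n$. It is not given $p$, $D$ or any density. Its correctness and its space bound hold for every input. The first two theorems apply to both key representations.

**Theorem 1.** *The EST index uses $O(nB)$ bits. For $(p,D)$-regular keys,*
$$\mathbb E[W]=O\!\left(\log\Big(p'+\frac{D}{\log B}\Big)\right).$$
*Under (C), for every constant $\beta\ge1$, the same bound holds for $W$ with probability $1-O(n^{-\beta})$. In this last statement the constants depend on $\beta$, and real keys require $w\ge D+(2\beta+4)p'\log n$.*

Taking $B=p=2$ gives $O(n/\log n)$ words and $\mathbb E[W]=O(\log(2+\rho))$. In [1], a random query costs $O(1+\rho)$ with $O(n)$ words, and $O(\rho+\log\log n)$ with $O(n/\log n)$ words. The next theorem improves both of those bounds without adding any hypothesis.

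**Theorem 2.** *Let the keys in $[a,b]$ be arbitrary. Let $q$ be independent of them, with a density $g$ on $[a,b]$ such that $D_p(g)\le D$. There is an index of $O(n)$ bits, not depending on $g$, with*
$$\mathbb E[T(A,q)]=O\big(\log(2+D_1(g))\big)\le O\big(\log(2+D)\big).$$

A density $f^*$ on $[0,1]$ is a *rearrangement* of $f$ if $|\{f^*>z\}|=|\{f>z\}|$ for all $z$. Define
$$G(x)=\int_{\{f\ge2^x\}}f,\qquad \Lambda=\max\left\{2,\ \sup_{0\le x\le\log n}\frac{x}{\log(B/G(x))}\right\},$$
where the ratio is $0$ if $G(x)=0$. Rearrangement preserves $G$, $\Lambda$ and every $D_p$.

**Theorem 3.** *Consider i.i.d. fixed-point keys, let $2\log n\le w\le B\le n$, and let $f$ be any density on $[0,1]$.*

1. *If $w=O(\log n)$, the EST index has $\mathbb E[W]=O(\log\Lambda)$ on every rearrangement of $f$.*
2. *For every index of $O(nB)$ bits, there is a rearrangement of $f$ on which $W=\Omega(\log\Lambda)$ with probability at least $1-1/n$.*

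**Corollary 4.** *Fix an index of $O(nB)$ bits for fixed-point keys, where $2\log n\le w\le B\le n$.*

1. ***The bound of Theorem 1 is tight.*** *Suppose $D\ge1$ and $p'+D/\log B\le\log n/\log B$. For some density with $D_p(f)\le D$, i.i.d. keys give $\mathbb E[W]=\Omega(\log(p'+D/\log B))$.*
2. ***Its integrability condition is necessary.*** *Suppose the index is defined for all large $n$, with $B=n^{o(1)}$. Every density on $[0,1]$ that lies in no $L^p$ with $p>1$ has a rearrangement, independent of $n$, for which i.i.d. keys give $\limsup_{n\to\infty}\mathbb E[W]=\infty$.*
3. ***Dependence must be restricted.*** *There are dependent keys, each uniform on $[0,1)$, with $W=\Omega(\log(\log n/\log B))$ almost surely.*

Thus constant worst-case time is possible in linear space for all rearrangements of $f$ **if and only if** $f\in L^p$ for some $p>1$. When this condition holds, $O(n)$ bits suffice. When it fails, $n^{1+o(1)}$ bits do not.

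### 3.2 Equal-Split Trie Index

We describe the index for fixed-point keys and reduce real keys to this case in Section 4.3. Let $z_1<\dots<z_m$ be the distinct entries of $A$. The construction depends on a power of two $t\ge2$, chosen below.

**Pivots and buckets.** Put $r=t^2$ and call $z_r,z_{2r},\dots$ the *pivots*. Let $K$ be the least power of two with $K\ge\max\{1,n/r\}$. Split $[0,1)$ into $K$ equal half-open *buckets*, and let $k_c$ be the number of pivots in bucket $c$. The bucket is *crowded* if $k_c\ge2$.

**Labels.** In a crowded bucket $c$, let $\mu_c$ be the least distance between two pivots, and set
$$d_c=\left\lceil\log\frac1{K\mu_c}\right\rceil,\qquad u_c=\lceil d_c/t\rceil .$$
The *label* of a point of $c$ consists of the $d_c$ binary digits that follow its first $\log K$ digits. The pivots of $c$ have distinct labels, and $1\le d_c\le w-\log K$. We store these labels in a trie of fan-out $2^{u_c}$ and height at most $t$. All tries thus share a height bound, while their fan-outs vary.

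**Choice of $t$.** We take the least power of two $t\ge2$ for which
$$\Phi_t:=t^2\sum_{c\text{ crowded}}(k_c-1)\,4^{u_c}\le4nB.\tag{2}$$
It exists because there are no pivots once $t^2>n$.

**Evaluation.** A query $q$ is answered as follows.

1. Compute $c=\lfloor Kq\rfloor$, and let $i$ be the number of pivots in earlier buckets.
2. If $c$ is crowded, add to $i$ the number of its pivots whose label is smaller than that of $q$.
3. Find the number $j$ of distinct keys at most $q$ by binary search in the range $ri\le j<r(i+2)$, $j\le m$.
4. Return the total multiplicity of $z_1,\dots,z_j$.

The $i$ pivots counted in steps 1 and 2 are smaller than $q$. Among the other pivots, only the first can be at most $q$. Hence the range in step 3 contains the correct value.

## 4 Complexity Proofs and Analysis

### 4.1 Preliminary Results

We use two standard tools.

* **Dictionaries** [5]. A set of $k$ strings of $O(d)$ bits, each with $O(d)$ bits of associated data, can be stored in $O(kd)$ bits with constant worst-case lookup time, provided $d\le w$.
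* **Prefix sums** [7]. A sequence of $k$ nonnegative integers with sum $s$ can be stored in $O(k+s)$ bits with constant-time prefix sums, provided $\log(k+s)=O(w)$. This is constant-time selection applied to the unary encoding.

The next lemma adapts Willard's binary search on prefix lengths [6]. Its proof is in Appendix A.

**Lemma 5.** *Let $1\le d\le w$, $t\ge2$ and $u=\lceil d/t\rceil$. A set of $k\ge1$ labels of $d$ bits can be stored in $O(kt^24^u)$ bits so that the number of labels smaller than a given one is found in $O(\log t)$ time.*

**Proposition 6.** *The EST index uses $O(nB)$ bits and has $W=O(\log t)$.*

*Proof.* By Lemma 5, the concatenated tries occupy $O(\Phi_t)$ bits. We also store $t$, $K$, $m$ and prefix sums for four sequences: the key multiplicities, the $k_c$, the $d_c$, and the lengths of the tries. The last two are $0$ for buckets that are not crowded. Each sequence has at most $n$ terms and sum $O(n+\Phi_t)$, so (2) gives the space bound.

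The prefix sums give constant-time access to each $z_j$ and each trie, and they implement steps 1 and 4. Steps 2 and 3 take $O(\log t)$ time. ∎

It remains to bound $t$. A *gap* is the interval between two consecutive distinct keys, and we use the same word for its length. For $0<\theta\le1$, define the *gap energy*
$$\mathcal E_\theta(A)=\frac1n\sum_{\text{gaps }\gamma}(n\gamma)^{-\theta}.$$

**Proposition 7.** *For every fixed-point array $A$ and every $0<\theta\le1$,*
$$W(A)=O\!\left(\log\Big(\frac2\theta+\log_B\big(1+\mathcal E_\theta(A)\big)\Big)\right).\tag{3}$$

*Proof.* Write $\mathcal E=\mathcal E_\theta(A)$. All sums over $c$ range over crowded buckets. Put $\kappa_c=k_c-1$ and $e_c=\sum_\Gamma(K\Gamma)^{-\theta}$, where $\Gamma$ ranges over the $\kappa_c$ distances between consecutive pivots of $c$.

Each $\Gamma$ is a sum of $r$ gaps $\gamma_1,\dots,\gamma_r$, and no gap is used twice. Since $K\ge n/r$, convexity gives
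$$(K\Gamma)^{-\theta}\le(n\Gamma/r)^{-\theta}\le\frac1r\sum_{j=1}^r(n\gamma_j)^{-\theta}.$$
Consequently,
$$\sum_c e_c\le\frac nr\,\mathcal E,\qquad\text{and clearly}\qquad\sum_c\kappa_c\le\frac nr.\tag{4}$$

The quantity $e_c$ controls both the number of pivots in $c$ and their separation. The values $K\Gamma$ in $c$ sum to at most $1$, so convexity gives $e_c\ge\kappa_c^{1+\theta}$. Keeping only the largest term gives $e_c\ge(K\mu_c)^{-\theta}$. With $\eta=\theta^2/(1+\theta)$, these combine to
$$\kappa_c(K\mu_c)^{-\eta}\le e_c^{1/(1+\theta)}\,e_c^{\theta/(1+\theta)}=e_c.\tag{5}$$

Suppose $t\ge2/\eta$, and put $\lambda=2/(t\eta)\le1$. We have $u_c=\lceil t^{-1}\log(1/(K\mu_c))\rceil$, and hence $4^{u_c}\le4(K\mu_c)^{-2/t}$. By Hölder's inequality, (4) and (5),
$$\Phi_t\le4r\sum_c\kappa_c(K\mu_c)^{-\eta\lambda}\le4r\Big(\sum_c\kappa_c\Big)^{1-\lambda}\Big(\sum_ce_c\Big)^{\lambda}\le4n\,\mathcal E^\lambda .$$
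Since $2/\eta\le4/\theta^2$, condition (2) holds for every power of two $t\ge4\theta^{-2}\max\{1,\log_B(1+\mathcal E)\}$. The chosen $t$ is at most twice this threshold, and Proposition 6 applies. ∎

The expression in (3) is concave and increasing in $\mathcal E_\theta$. By Jensen's inequality, we may therefore bound $\mathbb E[W]$ by substituting an upper bound on $\mathbb E[\mathcal E_\theta]$.

### 4.2 Main Probabilistic Bound

In this subsection $A$ contains the exact keys, before any truncation. Under either regularity condition they are almost surely distinct.

**Theorem 8.**

1. *Under (P), for $0<\theta<1$, we have $\mathbb E[\mathcal E_\theta]\le\frac2{1-\theta}\int f^{1+\theta}$.*
2. *Under (C), let $\nu\ge2$ and $\theta=1/(\nu p')$. Then $\mathbb E[\mathcal E_\theta]\le8\cdot2^{\theta D}$, and*
$$\mathbb P\big(\mathcal E_\theta>12\cdot2^{\theta D}\big)\le n^{1-\nu/4}+e^{-\sqrt n/2}.$$

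*In particular, $(p,D)$-regular keys satisfy $\mathbb E[\mathcal E_\theta]\le8\cdot2^{\theta D}$ for $\theta=1/(2p')$.*

*Proof.* (1) Let $F$ be the distribution function of $f$. Since $f$ is the average density of the keys, every interval $J$ satisfies
$$\sum_i\mathbb P(F(X_i)\in J)\le n|J|.$$
In particular, the $F(X_i)$ have no atoms. By pairwise independence they are almost surely distinct, so every gap $I$ has positive mass $\pi(I)=\int_If$.

Hölder's inequality gives $|I|^{-\theta}\le\pi(I)^{-1-\theta}\int_If^{1+\theta}$. Let $\pi(x)$ be the mass of the open gap containing $x$, or $\infty$ if there is none. Summing over gaps,
$$\mathcal E_\theta\le\int_0^1f(x)^{1+\theta}\,(n\pi(x))^{-1-\theta}\,dx.\tag{6}$$

Fix $x$. If $n\pi(x)\le v$, there are indices $i\ne j$ with
$$F(X_i)\in[F(x)-v/n,\,F(x)],\qquad F(X_j)\in[F(x),\,F(x)+v/n].$$
A union bound and pairwise independence give $\mathbb P(n\pi(x)\le v)\le v^2$. Therefore
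$$\mathbb E\big[(n\pi(x))^{-1-\theta}\big]\le1+\int_1^\infty z^{-2/(1+\theta)}\,dz=\frac2{1-\theta}.$$
Taking expectations in (6) proves the claim.

(2) For $i\ge2$, let $\delta_i=\min_{j<i}|X_i-X_j|$. Charge each gap to the endpoint that was generated later. Key $X_i$ receives at most two gaps, each of length at least $\delta_i$. Thus
$$\mathcal E_\theta\le\frac2n\sum_{i\ge2}(n\delta_i)^{-\theta}\le\frac{4\cdot2^{\theta D}}n\sum_{i\ge2}V_i,\qquad V_i=(2^{D+1}n\delta_i)^{-\theta}.\tag{7}$$
Given the earlier keys, $V_i\ge z$ requires $X_i$ to fall in a set of measure at most $2^{-D}z^{-\nu p'}$. By (1), this has conditional probability at most $z^{-\nu}$. So $V_i$ has conditional mean at most $2$, which proves the bound in expectation.

Except with probability $n^{1-\nu/4}$, all $V_i$ are at most $n^{1/4}$. By Azuma's inequality, $\sum_i\min\{V_i,n^{1/4}\}\le3n$ except with probability $e^{-\sqrt n/2}$. The tail bound now follows from (7).

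For the last assertion under (P), note that $\theta=1/(2p')\le\min\{1/4,\,p-1\}$. Hence $\int f^{1+\theta}=2^{\theta D_{1+\theta}(f)}\le2^{\theta D}$. ∎

### 4.3 Proof of Asymptotic Complexity

*Proof of Theorem 1.* Consider fixed-point keys first, and let $\tilde A$ be the truncated array. Each gap $\tilde\gamma$ of $\tilde A$ corresponds to its own gap $\gamma$ of $A$, between the last key with the lower truncated value and the first key with the higher one. We have
$$\tilde\gamma\ge\max\{2^{-w},\,\gamma-2^{-w}\}\ge\max\{2^{-w},\,\gamma/2\}.\tag{8}$$
Hence $\mathcal E_\theta(\tilde A)\le2\mathcal E_\theta(A)$. Take $\theta=1/(2p')$. Proposition 7, Theorem 8 and Jensen's inequality give
$$\mathbb E[W]=O\Big(\log\big(4p'+\log_B(1+16\cdot2^{\theta D})\big)\Big)=O\big(\log(p'+D/\log B)\big).$$
For the high-probability statement, use Theorem 8(2) with $\nu=4\beta+4$.

For real keys, queries outside $[X_{(1)},X_{(n)})$ are answered immediately. Otherwise, apply the map
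$$x\mapsto\frac{x-X_{(1)}}{2(X_{(n)}-X_{(1)})}\tag{9}$$
and truncate to $w$ digits. The resulting array need not be stored, since each entry can be computed from $A$ in constant time. The map shrinks distances by a factor of at most $2$, so the energy is at most $4\mathcal E_\theta(A)$ and the preceding bounds apply.

Two queries to the fixed-point index identify the run of keys with the same truncated value as $q$. A binary search in this run gives the exact rank. It takes constant time unless two keys are within distance $2^{1-w}$, and it always takes $O(\log n)$ time.

Two such keys force $\mathcal E_\theta(A)\ge n^{-1-\theta}2^{\theta(w-1)}$. By Markov's inequality with $\theta=1/(2p')$, this has probability at most $16n^22^{-\theta(w-D)}$. That is at most $16n^{-\beta}$ when $w\ge D+(2\beta+4)p'\log n$. The case $\beta=1$ suffices for the bound in expectation. ∎

#### 4.3.1 Random queries and arbitrary keys

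Queries far from all keys are easy, as in the distance-sensitive search of Belazzougui, Boldi and Vigna [10]. We exploit this by searching structures of rapidly increasing precision, a staging device also used in biased search [11].

*Proof of Theorem 2.* For real keys, first apply (9). For each $0\le j<\lceil\log\log n\rceil$, let $A_j$ consist of every $2^j$-th entry of $A$, truncated to
$$\ell_j=\min\{w,\ \lceil\log n\rceil+2^{2^j}\}$$
digits. This array has $n_j=\lfloor n/2^j\rfloor$ entries, and $\mathcal E_1(A_j)\le2^{\ell_j}/n_j\le2^{2^{2^j}+j+2}$. Its EST index with $B=2$ therefore uses $O(n/2^j)$ bits and answers every query in $O(2^j)$ time. These indexes and their addresses occupy $O(n)$ bits in total.

Stage $j$ uses two rank queries to test whether an entry of $A_j$ shares its first $\ell_j$ digits with $q$. If none does, the position of $q$ among the sampled keys is known, and a binary search finishes in $O(j+1)$ time. For fixed-point keys the position is also known whenever $\ell_j=w$. In all other cases the stage *fails* and we move to the next. If every stage fails, we use binary search on $A$. The total time is $O(2^j)$ if $j$ is the last stage to fail, and $O(1)$ if none fails.

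Condition on the keys. Let $\delta$ be the distance from $q$ to the nearest key, before any mapping or truncation, and let $Z=\log^+(2/(n\delta))$. Failure of a stage with $\ell_j<w$ implies $\delta\le2^{1-\ell_j}$, and hence $2^j\le\log Z$. A stage with $\ell_j=w$ can fail only for real keys, and only if $\delta\le2^{1-w}$. By (1), that event has probability at most $(2^{D+2-w}n)^{1/p'}\le1/n$. Thus
$$\mathbb E[T]=O\big(\mathbb E[\log(2+Z)]\big).$$

For $y>0$, the set of queries with $Z\ge y$ has measure at most $2^{2-y}$. It follows that $\int_0^12^{Z/2}\le5$. By Jensen's inequality,
$$\mathbb E[Z/2-\log g(q)]\le\log\mathbb E\big[2^{Z/2}/g(q)\big]\le\log5 .$$
Hence $\mathbb E[Z]\le2D_1(g)+5$, and a second use of Jensen's inequality finishes the proof. ∎

#### 4.3.2 Unbounded support

For square-integrable densities on $\mathbb R$, constant expected time is obtained in [1] with $O(n\sqrt{n\log n})$ words under finite variance, and with $O(n\log n)$ words under subexponential tails. A monotone change of variable, a classical device for bucket algorithms [9], removes this penalty.

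**Theorem 9.** *Let $f\in L^p(\mathbb R)$ be a density with $\int|x|^\alpha f(x)\,dx<\infty$ for some $\alpha>0$. For real keys and words of $O(\log n)$ bits, an index of $O(n)$ bits achieves each of the following:*

1. *$\mathbb E[W]=O(1)$, if the keys are pairwise independent with average density $f$;*
2. *$\mathbb E[T(A,q)]=O(1)$, if the keys are arbitrary and $q$ is independent of them with density $f$.*

*The constants in the time and the word length depend on $f$.*

*Proof.* Apply the increasing map $\varphi(x)=\frac12\big(1+\frac{x}{1+|x|}\big)$ to each key and query when it is read. Its range is $(0,1)$, and $1/\varphi'(x)=2(1+|x|)^2$. Let $X$ have density $f$, let $\tilde f$ be the density of $\varphi(X)$, and put $s=\min\{(p-1)/2,\ \alpha/4\}$. By the Cauchy–Schwarz inequality,
$$\int\tilde f^{1+s}=\mathbb E\Big[\big(2f(X)(1+|X|)^2\big)^s\Big]\le2^s\,\mathbb E\big[f(X)^{2s}\big]^{1/2}\,\mathbb E\big[(1+|X|)^{4s}\big]^{1/2}<\infty .$$
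Theorems 1 and 2 now apply with exponent $1+s$. ∎

### 4.4 Proof of Optimality

Our lower bounds are reductions from the following result. It is the trade-off of Pătraşcu and Thorup specialized to polynomial universes [4, Sections 1.3 and 1.3.2].

**Fact 10.** *Let $\log m<\ell\le\min\{w,4\log m\}$. A deterministic cell-probe structure for predecessor search in sets of $m$ integers of $\ell$ bits, using $S\ge m$ words of $w$ bits, has worst-case query time*
$$\Omega\left(\min\left\{\log_wm,\ \log\frac{\ell-\log m}{\log(Sw/m)}\right\}\right).$$

Divide $[0,1)$ into $2^\ell$ equal *cells*, numbered modulo $2^\ell$. An array *covers* a set $Y$ of cell numbers if, for some shift $v$, every cell of $Y+v$ contains a key. Other cells may contain keys too.

**Lemma 11.** *Fix an index of $O(nB)$ bits, where $2\log n\le w\le B\le n$. Let $m$ and $\ell$ be integers with $\sqrt n\le m\le n$ and $\log m<\ell\le2\log n$, and put*
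$$Q=\frac{\ell-\log m}{\log(nB/m)}.$$
*There is a set $Y$ of $m$ cells such that every array of $n$ keys covering $Y$ has $W=\Omega(\log Q)$.*

*Proof.* For each $Y$, choose a covering array $A_Y$ that minimizes $W$, and let $v$ be its shift. Let $\tau=\max_YW(A_Y)$.

To represent $Y$, store $A_Y$, its index, $v$, and a table with entries $0,\dots,n$. Entry $i$ names the last cell of $Y+v$ that contains one of the first $i$ keys. If there is no such cell, it names the last cell of $Y+v$ overall.

To find the predecessor of $y$ in $Y$, compute the rank of the largest fixed-point number in cell $y+v$ and read the corresponding table entry. Every cell of $Y+v$ contains a key, so this entry is the cyclic predecessor of $y+v$ in $Y+v$. Subtracting $v$ modulo $2^\ell$ gives the answer, where a result larger than $y$ means that no predecessor exists.

This structure uses $S=O(nB/w)$ words and $\tau+O(1)$ probes. Moreover, $\log_wm\ge\log n/(2\log B)\ge Q/4$. Fact 10 and $\tau\ge1$ give $\tau=\Omega(\log Q)$. Any $Y$ attaining $\tau$ has the required property. ∎

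*Proof of Theorem 3.* (1) Since $\Lambda$ is invariant under rearrangement, it suffices to consider $f$ itself. Put $C=w/\log n\ge2$ and $\theta=1/(2C\Lambda)$. With $\delta_i$ as in Theorem 8, let $Z_i=\min\{w,\log^+(1/(n\delta_i))\}$. The charging argument behind (7), combined with (8), gives
$$\mathcal E_\theta(\tilde A)\le\frac4n\sum_{i\ge2}2^{\theta Z_i}.$$

By the definition of $\Lambda$, we have $G(x)\le B2^{-x/\Lambda}$ for $0\le x\le\log n$. Let $0<y\le w$. Given the earlier keys, $Z_i\ge y$ requires $X_i$ to lie in a set of measure at most $2^{1-y}$. Splitting this set according to whether $f<2^{y/C}$, we get
$$\mathbb P(Z_i\ge y)\le2^{y/C}2^{1-y}+G(y/C)\le2B\,2^{-2\theta y}.$$
Therefore $\mathbb E[2^{\theta Z_i}]\le1+2B$ and $\mathbb E[\mathcal E_\theta(\tilde A)]\le4+8B$. Proposition 7 yields $\mathbb E[W]=O(\log(C\Lambda))$.

(2) Suppose that $x\le\log n$ and $R:=x/\log(B/G(x))\ge8$. We prove the following stronger statement.

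> $(\ast)$ There is a rearrangement of $f$, differing from $f$ on a set of measure at most $2^{1-x}$, on which $W=\Omega(\log R)$ with probability at least $1-1/n$.

This implies the theorem, whose claim is trivial for bounded $\Lambda$.

Write $G=G(x)$. The assumption gives $x\ge8$ and $B/G\le n^{1/8}$. Put
$$m=\lfloor nG/(2B)\rfloor,\qquad\ell=\lfloor x+\log m\rfloor .$$
Then $m\ge nG/(4B)\ge\sqrt n$ and $\ell\le2\log n$. Also,
$$Q\ge\frac{x-1}{\log(4B^2/G)}\ge\frac R8 .$$
Let $Y$ be the set provided by Lemma 11.

The set $H=\{f\ge2^x\}$ has probability $G$ and measure at most $2^{-x}$. Split it into $2m$ parts of equal probability, and let $H_1,\dots,H_m$ be the parts of smallest measure. Each has probability $G/(2m)\ge B/n$ and measure at most $2^{-x}/m\le2^{-\ell}$. In the $i$-th cell of $Y$, choose an interval $U_i$ with $|U_i|=|H_i|$. Put $H'=\bigcup_iH_i$ and $U=\bigcup_iU_i$.

Between any two subsets of $[0,1]$ of equal measure there is a measure-preserving bijection, up to null sets. Use such bijections to move the values of $f$ from each $H_i$ to $U_i$, and from $U\setminus H'$ to $H'\setminus U$. The result is a rearrangement that agrees with $f$ outside $H'\cup U$, a set of measure at most $2^{1-x}$.

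Every cell of $Y$ now has probability at least $B/n$. The sample therefore fails to cover $Y$ with probability at most $me^{-B}\le1/n$, which proves $(\ast)$. ∎

Corollary 4 is derived in Appendix B.

## 5 Analysis and Benchmarking

### 5.1 Analysis of an Alternative Index Design

Hashing and bit packing give the EST index its small space and optimal dependence on $p$ and $D$. Constant worst-case time alone needs neither. It can be obtained by nesting equal-split tables, using only the operations of the ESPC index. Such trees are classical [17, 18]. What we add is a choice of fan-outs and a bound on the resulting size, proved in Appendix C.

**Theorem 12.** *Let the keys be pairwise independent with average density $f$ on $[a,b]$, and let $t\ge3$ be an integer. In the RAM of [1], there is a tree of equal-split tables that answers every query with a range check, at most $t$ table lookups and one key comparison. Its expected number of table entries is at most*
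$$2t\cdot4^{1-1/t}\cdot2^{D_{t/(t-1)}(f)/t}\cdot n .$$

Under the density assumption of [1], three lookups therefore always suffice, with at most $16\cdot2^{\rho/3}n$ entries in expectation.

### 5.2 Comparison with Existing Methods

Table 1 lists the closest bounds.

| Method | Space | Time | Guarantee | Assumption |
|---|---|---|---|---|
| Integer search [4] | $O(n)$ words | $O(\log\log n)$ | all queries | $O(\log n)$-bit keys |
| Belazzougui et al. [14] | $O(n^{1+\varepsilon})$ words | $O(1)$ | high probability | i.i.d., smooth |
| Belazzougui et al. [14] | $O(n)$ words | $O(\log\log n)$ | high probability | i.i.d., smooth |
| PCA [3] | $O(n^{1+\varepsilon})$ words | $O(1)$ | expected | i.i.d., bounded density |
| ESPC [1] | $O(n)$ words | $O(1+\rho)$ | random query | common $L^2$ density |
| ESPC [1] | $O(n/\log n)$ words | $O(\rho+\log\log n)$ | random query | common $L^2$ density |
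| **Theorem 2** | $O(n)$ bits | $O(\log(2+\rho))$ | random query | as for ESPC |
| **Theorem 1** | $O(n)$ bits | $O(\log(p'+D))$ | expected maximum over queries | $(p,D)$-regular |

*Table 1. Space and query time, for fixed $\varepsilon>0$.*

**Bucketing and interpolation.** Devroye [9] gives constant average search cost for i.i.d. keys under conditions such as $\int f^2<\infty$ and, with binary search in the buckets, $\int f\log^+f<\infty$. Constant search time for bounded densities and for certain smooth distributions appears in [12, 13]. When the density is bounded, all of $n$ equal buckets hold $O(\log n)$ keys with high probability, so fusion trees [19] search them in constant time. That argument fails for $L^p$ densities, whose buckets can hold polynomially many keys. The smoothness conditions of [12–14] differ from our hypotheses, and those structures also support updates.

**Deterministic methods.** Demaine, Jones and Pătraşcu [15] bound search time in terms of the ratio of the largest gap to the smallest. The gap energy plays a similar role, but it is an average and so tolerates occasional tiny gaps. Combining a top-level table with van Emde Boas search and tabulation is standard [4]. Giving each bucket superlinear space, and paying for it with a moment bound, follows the perfect hashing scheme of Fredman, Komlós and Szemerédi [5]. Inequality (5) and Theorem 8 make this accounting work for buckets that must preserve order.

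**Lower bounds.** Croquevielle, Sokolovskii and Heinis [16] prove bounds of the form $\Omega(\log(n/K))$ for indexes with $K$ model pieces followed by a local search. These become constant at $K=\Theta(n)$. Theorem 3 applies at linear space and above, and places no restriction on the design of the index. Its source of hardness is [4]. The new step is to embed a hard set in a rearrangement of a prescribed density.

## 6 Conclusions

The density assumption that gives a learned index constant average time also gives it constant time on all queries, provided the keys are pairwise independent. A constant number of bits per key suffices. Among conditions invariant under rearrangement, membership in some $L^p$ with $p>1$ is exactly what is needed.

Two questions remain. Our matching bounds for each $n$ assume $B\ge w$, so the exact trade-off between $O(n)$ bits and $O(n)$ words is open. Also, condition (C) allows the distribution to drift, but the index is static. It would be useful to maintain the same guarantee under updates.

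## A Proof of Lemma 5

Pad each label with trailing zeros and view it as a string of $h=\lceil d/u\rceil\le t$ digits of $u$ bits. Its length is less than $2d$ bits. For each prefix $v$ of a stored label with $j<h$ digits, including the empty prefix, create a table with $2^u$ entries. Entry $x$ counts the stored labels whose first $j+1$ digits form a string smaller than $vx$. A dictionary maps each such prefix, together with its length, to its table.

There are at most $kt$ tables. Since $k\le2^d$ and $h,u\le d$, counts and addresses relative to the start of the structure need $O(d)$ bits. The space is $O(kt2^ud)$ bits, which is $O(kt^24^u)$ because $d\le tu\le t2^u$.

The stored prefixes are closed under taking prefixes. Binary search on the length therefore finds the longest stored prefix $v$ of the padded query in $O(\log t)$ lookups. Let $x$ be the next digit of the query. Either no stored label begins with $vx$, or $vx$ is the whole query. In both cases, entry $x$ of the table of $v$ is the answer. ∎

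## B Proof of Corollary 4

(1) By Theorem 3(2), it suffices to find densities with $D_p\le D$ for which $\Lambda\ge D/\log B$ and $\Lambda\ge p'/6$, respectively.

For the first, take the uniform density on $[0,2^{-D}]$. It has $D_p=D\le\log n$ and $G(D)=1$.

For the second, let $s=p-1$, so that $s\ge1/p'\ge\log B/\log n$. Let $f$ equal $n$ on an interval of length $n^{-1-2s}$ and be constant elsewhere. That constant is at most $1$, so
$$\int f^p\le1+n^{-s}\le1+\frac1B\le1+\frac s2 .$$
Hence $D_p(f)\le1\le D$. Since $G(\log n)=n^{-2s}$,
$$\Lambda\ge\frac{\log n}{\log B+2s\log n}\ge\frac1{3s}\ge\frac{p'}6 .$$

(2) Let $\mathcal R$ be the set of rearrangements of the given density. It is closed in $L^1[0,1]$, because convergence in $L^1$ implies convergence of the distributions of values. It is therefore a complete metric space.

For an integer $\tau$, let $\mathcal O_\tau$ consist of those $f\in\mathcal R$ for which $\mathbb E[W]>\tau$ at some $n$. For each $n$ there are finitely many fixed-point arrays, and their probabilities are continuous in $f$. Hence $\mathcal O_\tau$ is open.

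To see that it is dense, fix $f\in\mathcal R$ and a small $\varepsilon>0$. There are arbitrarily large integers $x$ with $G(x)\ge2^{-\varepsilon x}$, since otherwise
$$\int f^{1+\varepsilon/2}\le1+\sum_{x\ge0}2^{\varepsilon(x+1)/2}G(x)<\infty .$$
For such an $x$, take $n=2^x$. As $B=n^{o(1)}$, we have $x/\log(B/G(x))\ge1/(2\varepsilon)$ once $x$ is large. If $\varepsilon$ is small enough in terms of $\tau$, statement $(\ast)$ provides $f^*\in\mathcal O_\tau$ with
$$\|f^*-f\|_1\le2\sup_{|U|\le2^{1-x}}\int_Uf .$$
The right side tends to $0$ as $x\to\infty$, so $\mathcal O_\tau$ is dense.

By Baire's theorem, some rearrangement lies in every $\mathcal O_\tau$. For it, $\mathbb E[W]$ is finite at each $n$ and unbounded over $n$.

(3) Apply Lemma 11 with $m=n$ and $\ell=\lfloor2\log n\rfloor$, obtaining $Y=\{y_1,\dots,y_n\}$. Let $V$ be uniform on $[0,1)$, and put $X_i=(y_i2^{-\ell}+V)\bmod1$. Each $X_i$ is uniform, and the array always covers $Y$ with shift $\lfloor2^\ell V\rfloor$. Finally, $Q\ge(\log n-1)/\log B$. ∎

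## C Proof of Theorem 12

The keys are almost surely distinct. The range check answers queries outside $[X_{(1)},X_{(n)})$, and this interval is the root of the tree, with $t$ levels available.

Consider a half-open interval $I$ that contains at least two keys and has $h\ge1$ levels available. Let $\gamma$ range over the gaps between its keys, and define
$$\Psi_h(I)=\Big\|\big((|I|/\gamma)^{1/h}\big)_\gamma\Big\|_{h/(h-1)},$$
using the maximum norm when $h=1$. Note that $\Psi_h(I)\ge1$. Split $I$ into $K=\lceil\Psi_h(I)\rceil\le2\Psi_h(I)$ equal half-open parts.

A part with at least two keys becomes a child with $h-1$ levels available. Any other part stores the number $i$ of keys to its left. A query in such a part has rank $i$ or $i+1$, and a comparison with $A[i+1]$ decides which. When $h=1$, no part is longer than the smallest gap, so there are no children. Every query thus needs at most $t$ lookups.

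We claim that the subtree at $I$ has at most $2h\Psi_h(I)$ entries. This is clear for $h=1$. For $h\ge2$, bound the norm defining $\Psi_{h-1}$ by the $\ell_1$ norm. Summing over the children $I'$ gives
$$\sum_{I'}\Psi_{h-1}(I')\le\sum_\gamma\Big(\frac{|I|}{K\gamma}\Big)^{1/(h-1)}=K^{-1/(h-1)}\Psi_h(I)^{h/(h-1)}\le\Psi_h(I).$$
By induction, the number of entries is at most $2\Psi_h(I)+2(h-1)\Psi_h(I)$, as claimed.

Put $\theta=1/(t-1)\le1/2$. The root has length at most $1$, so its value of $\Psi_t$ is at most $n\,\mathcal E_\theta(A)^{1-1/t}$. By Theorem 8(1), $\mathbb E[\mathcal E_\theta]\le4\cdot2^{\theta D_{1+\theta}(f)}$. Jensen's inequality and the identity $\theta(1-1/t)=1/t$ give the stated bound. ∎
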